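\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\St}{\mathrm{S}}
\begin{document}

\title{Uniform Generalization Error in Latent Dirichlet Allocation\\
and Algebraic Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The learning curve of latent Dirichlet allocation (LDA) is known when the true
distribution is fixed and the sample size tends to infinity. That result gives no
guarantee at a given sample size, where words may be rare, topics may be weak, and
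the model may be wrong.

We determine the minimax Kullback--Leibler generalization error of LDA, up to
absolute constants, for all numbers of words, documents, topics and samples.
The upper bound comes from a general theorem. If a statistical model on a finite
set has a Zariski closure of dimension $\delta$ and degree $\Delta$, then one
estimator predicts as well as the best member of the model, up to
$\{53(\delta+2)+12\log\Delta\}/(n+1)$, for every true distribution and every sample
size $n$. Nothing is assumed about singularities, small probabilities or
realizability, and there is no factor $\log n$.

We also show that Bayesian LDA attains the minimax order with a suitable prior
depending on $n$. With a fixed Dirichlet prior and a large vocabulary, its worst
case is at least of order $(\log n)/n$.
\end{abstract}

\section{Introduction}

\subsection{Latent Dirichlet Allocation}
Latent Dirichlet allocation (LDA) \cite{BNJ} describes each document of a corpus as
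a mixture of a few topics. With $M$ words, $N$ documents and $H$ topics, it has
\[
d=H(M-1)+(H-1)N
\]
free parameters. Hayashi and Watanabe \cite{HW} showed that its Bayesian
generalization error is asymptotically at most $d/(2n)$, the learning curve of a
regular model. Hayashi \cite{Hayashi} later gave a formula for the leading
coefficient.

The true factors in \cite{HW} have positive entries and stay fixed as
$n\to\infty$. In a real corpus, many probabilities are smaller than $1/n$, some
topics are barely detectable, and the true distribution is outside the model.
We ask whether an error of order $d/n$ can still be guaranteed, and whether
Bayesian inference delivers it.

\subsection{Stochastic Matrix Factorization}
The word distributions of LDA are the columns of a product of two stochastic
matrices, so LDA is a stochastic matrix factorization (SMF). The analysis in
\cite{HW} replaces the Kullback--Leibler divergence by the squared distance
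between matrices. For squared error and Gaussian noise, the minimax order for
matrices of rank $H$ is $H(M+N)/n$ \cite{CP}. However, the constants that compare
the two losses degenerate as entries approach zero, so uniform bounds do not
transfer to LDA.

The closest earlier work is that of Falahatgar, Ohannessian and Orlitsky
\cite{FOO}. They studied products of stochastic matrices under the same loss as
ours, and their upper bound exceeds the parametric order by a logarithmic factor.
Bounds for low-rank Markov chains \cite{LWZ} also contain logarithms, and they
assume that all entries are comparable.

\subsection{Bayesian Learning Theory}
Singular learning theory \cite{Watanabe} gives the expected generalization error
as $\lambda/n+o(1/n)$, where $\lambda$ is a real log canonical threshold (RLCT).
The remainder depends on the true distribution. Watanabe and Amari \cite{WA}
examined, in a layered model, true distributions that approach a singularity as
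$n$ grows.

General uniform bounds come from metric entropy. Global entropy gives the order
$(d\log n)/n$ for Kullback--Leibler loss \cite{YB,Catoni}. Local entropy can remove
the logarithm for Hellinger loss \cite{Birge}, but the passage to
Kullback--Leibler loss costs the logarithm of a density ratio. Bounds without
logarithms are known for particular families, such as the full multinomial model
and Gaussian linear models \cite{BS,MG}. To our knowledge, no such bound was known
for LDA or for general models with hidden variables.

\subsection{Main Contribution and Structure of Paper}
We prove three results.
\begin{enumerate}
\item Every model on a finite set has a uniform learning curve of order at most
$(1+\mbox{dimension}+\log\mbox{degree})/n$, even if the truth is outside the model.
\item The minimax generalization error of LDA is determined up to absolute
constants for all $M,N,H,n$.
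\item Bayesian LDA can attain this order, but fixed Dirichlet priors lose at least
a factor of order $\log n$ when the vocabulary is large.
\end{enumerate}
Section~2 states the theorems, and Section~3 collects the tools. Section~4 proves
the general theorem and explains how the Main Theorem follows. Section~5 discusses
tightness, other models and the origins of the method. The appendices contain the
remaining proofs.

\section{Framework and Main Result}

\subsection{Framework of Learning}
For distributions $q,p$ on a finite set $\cX$, put
\[
\KL(q\|p)=\sum_x q(x)\log\frac{q(x)}{p(x)},\qquad
h^2(p,q)=\sum_x\bigl(\sqrt{p(x)}-\sqrt{q(x)}\bigr)^2 .
\]
The product distribution on $\cX^n$ is written $p^{\otimes n}$.

Throughout, $M,N\geq2$. Let $\St(M,N)$ be the set of non-negative $M\times N$
matrices whose columns sum to one. A true distribution consists of a matrix
$C=(c_1,\ldots,c_N)\in\St(M,N)$ and a probability vector $w$ on the documents. The
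sample consists of $n$ independent pairs $(x_l,z_l)$ of a word and a document,
where $(i,j)$ has probability $C_{ij}w_j$. An estimator maps the sample to a matrix
$\hat C\in\St(M,N)$. Its generalization error is
\[
G_n=\KL_w(C\|\hat C):=\sum_{j=1}^N w_j\KL(c_j\|\hat c_j).
\]

LDA with $H$ topics is the family of products $AB$, where
$(A,B)\in\Theta:=\St(M,H)\times\St(H,N)$. This family stops growing at
$H=\min\{M,N\}$. For a prior density $\varphi$, the Bayesian predictive
distribution is
\[
\hat C_\varphi=\frac{\int AB\,\cL\,\varphi\,dA\,dB}{\int\cL\,\varphi\,dA\,dB},
\qquad \cL(A,B)=\prod_{l=1}^n(AB)_{x_lz_l}.
\]

\subsection{Relationship between Algebraic Geometry and Uniform Learning Curves}
The RLCT describes a model near one true distribution. For a uniform bound we use
an invariant of the whole model.

\begin{defi}[Hilbert complexity]\label{def:Lambda}
A model is a non-empty set $\cP$ of distributions on a finite set $\cX$. Put
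$\tau=79/80$ and
\[
\eta_\cP(j)=\dim\mathrm{span}\{p^{\otimes j}\mid p\in\cP\},\qquad
\Lambda(\cP)=\log\Bigl(81\sum_{j=0}^\infty\eta_\cP(j)\,\tau^j\Bigr),
\]
where $\eta_\cP(0)=1$.
\end{defi}

The number $\eta_\cP(j)$ is the dimension of the space of forms of degree $j$
restricted to $\cP$. Hence $\eta_\cP$ is the Hilbert function of the Zariski
closure of $\cP$ in complex projective space. The \emph{dimension} of $\cP$ is the
largest dimension of an irreducible component of this closure. The \emph{degree}
of $\cP$ is the sum of the degrees of all components.

The following inequality connects the Hilbert function with statistics.

\begin{thm}[Likelihood ratio inequality]\label{thm:LR}
For every model $\cP$, every distribution $r$ on $\cX$ and every $n\geq1$,
\[
\sum_{x\in\cX^n}\ \sup_{p\in\cP}\
e^{nh^2(p,r)/4}\sqrt{p^{\otimes n}(x)\,r^{\otimes n}(x)}\ <\ e^{\Lambda(\cP)} .
\]
\end{thm}

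The right side does not depend on $n$ or $r$. This is what removes the logarithm
in the next theorem.

\begin{thm}[Uniform learning curve]\label{thm:general}
Let $\cP_1,\cP_2,\ldots$ be finitely or countably many models on $\cX$, and let
$\omega_k>0$ satisfy $\sum_k\omega_k\leq1$. For every $n\geq0$ there is a strictly
positive estimator $\hat p_n$ such that, for $n$ independent observations from any
distribution $q$ on $\cX$,
\begin{equation}\label{eq:general}
\E[\KL(q\|\hat p_n)]\leq\inf_k\left\{\inf_{p\in\cP_k}\KL(q\|p)
+\frac{12\{\Lambda(\cP_k)+\log(1/\omega_k)\}}{n+1}\right\}.
\end{equation}
In particular, for a single model $\cP$ of dimension $\delta$ and degree $\Delta$,
\begin{equation}\label{eq:dimdeg}
\E[\KL(q\|\hat p_n)]\leq\inf_{p\in\cP}\KL(q\|p)
+\frac{53(\delta+2)+12\log\Delta}{n+1}.
\end{equation}
\end{thm}

Like a Bayesian predictive distribution, $\hat p_n$ need not belong to the model.

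\subsection{Main Theorem}

\begin{defi}[Minimax generalization error of LDA]
Put
\[
R_n(M,N,H)=\inf_{\hat C}\ \sup_{(A_0,B_0)\in\Theta,\ w}\E[G_n],
\]
where the true matrix is $C=A_0B_0$. Also put
\[
d_n=H(M-1)+(H-1)\min\{N,n\}.
\]
\end{defi}

Thus $d_n$ equals the number $d$ of parameters as soon as $n\geq N$.

\begin{thm}[Main Theorem]\label{thm:main}
Let $n\geq1$.
\begin{enumerate}
\item[(i)] If $1\leq H\leq\min\{M,N\}$, then
\[
\frac1{45}\log\Bigl(1+\frac{d_n}{n}\Bigr)\leq R_n(M,N,H)
\leq280\log\Bigl(1+\frac{d_n}{n}\Bigr).
\]
\item[(ii)] There is an estimator, depending only on $M,N,n$, such that for every
$C\in\St(M,N)$ and every $w$,
\[
\E[G_n]\leq\inf_{C'\in\St(M,N)}
\left\{\KL_w(C\|C')+\frac{96\,(M+N)\,\mathrm{rank}\,C'}{n+1}\right\}.
\]
\end{enumerate}
\end{thm}

Part (ii) requires no choice of the number of topics. If the truth has $H_0$
topics, the error is at most $96H_0(M+N)/(n+1)$. For any other truth, the
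approximation error enters with coefficient exactly one.

Next we compare Bayesian inference with this benchmark. For a fixed $w$, let
$W_n(\varphi)$ be the supremum of $\E[G_n]$ for the estimator $\hat C_\varphi$,
taken over all $(A_0,B_0)\in\Theta$ with strictly positive entries. We say that
$\varphi$ is \emph{of Dirichlet type} $(\alpha,\beta)$ if it lies between two
positive multiples of the following density: all columns are independent and
symmetric Dirichlet, with parameter $\beta$ in $A$ and $\alpha$ in $B$. A prior
bounded away from zero and infinity is of type $(1,1)$.

\begin{thm}[Worst case of Bayesian LDA]\label{thm:bayes}
Fix $M,N,H$ and $w$. Let $N'$ be the number of positive entries of $w$.
\begin{enumerate}
\item[(i)] For every $n\geq1$ there is a positive continuous prior density
$\varphi_n$ with $W_n(\varphi_n)\leq3R_n(M,N,H)$.
\item[(ii)] Let $H\geq2$ and $N'\geq2$. If $\varphi$ is of Dirichlet type
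$(\alpha,\beta)$ and $\beta(M-2)>2\alpha(H-1)N'+3$, then
\[
\liminf_{n\to\infty}\frac{n}{\log n}\,W_n(\varphi)>0 .
\]
\end{enumerate}
\end{thm}

For example, take the uniform prior, two documents, $H\geq2$ and $M\geq4H+2$.
At each fixed truth with positive factors, the asymptotic bound of \cite{HW}
applies. Yet the worst case over the same truths exceeds $d/(2n)$ by an unbounded
factor.

\section{Preparations}

We need two standard propositions and three lemmas. Absolute values, suprema and
inequalities of vectors are taken entrywise.

\begin{prop}[Basis of maximal volume; see \cite{AK}]\label{prop:basis}
Let $F$ be a bounded set of real vectors whose span has dimension $m$. There are
$f_1,\ldots,f_m$ in the closure of $F$ such that $|f|\leq|f_1|+\cdots+|f_m|$ for all
$f\in F$.
\end{prop}
\begin{proof}
Fix a determinant on the span. Choose $f_1,\ldots,f_m$ in the compact closure of
$F$ to maximize its absolute value. By Cramer's rule, each $f\in F$ equals
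$\sum_ic_if_i$ with $|c_i|\leq1$.
\end{proof}

Applying this to $F=\{p^{\otimes n}\mid p\in\cP\}$ gives
\begin{equation}\label{eq:global}
\sum_{x\in\cX^n}\sup_{p\in\cP}p^{\otimes n}(x)\leq\eta_\cP(n).
\end{equation}

\begin{prop}[Averaging; see \cite{YB,Catoni}]\label{prop:average}
Let $Q$ be a strictly positive distribution on $\cX^b$, and let $Y_1,\ldots,Y_b$ be
independent with distribution $q$. Let $Q_l$ denote the conditional distribution
under $Q$ of the $l$-th coordinate given the earlier ones. Then
$\bar Q=b^{-1}\sum_{l=1}^bQ_l(\cdot\mid Y_1,\ldots,Y_{l-1})$ satisfies
\[
\E[\KL(q\|\bar Q)]\leq b^{-1}\KL(q^{\otimes b}\|Q).
\]
\end{prop}
\begin{proof}
Use the convexity of $\KL(q\|\cdot)$ and then the chain rule.
\end{proof}

The following lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lem}\label{lem:hilbert}
Let $\cP$ be a model.
\begin{enumerate}
\item[(i)] If $\cP$ has dimension $\delta$ and degree $\Delta$, then
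$\Lambda(\cP)\leq\log81+(\delta+1)\log80+\log\Delta$.
\item[(ii)] Suppose that every $p\in\cP$ is a scalar multiple of a value of one
polynomial map $\R^D\to\R^\cX$ of degree at most $k$, where $k\geq1$. Then
\[
\eta_\cP(j)\leq\binom{kj+D}{D},\qquad
\Lambda(\cP)\leq\log81+(D+1)\log(80k).
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:taylor}
For distributions $p,r$ on $\cX$, define vectors $L_j(p)\in\R^{\cX^n}$ by
\[
\{r+z(p-r)\}^{\otimes n}=\sum_{j\geq0}z^jL_j(p).
\]
Then $\|L_j(p)\|_1\leq2^{-j}\exp\{12nh^2(p,r)\}$.
\end{lem}

\begin{lem}\label{lem:lower}
Let $k\geq2$ and $1\leq N'\leq n$. Let $w$ be uniform on $N'$ documents, and let
their columns range freely over all distributions on $k$ given words. Then every
estimator satisfies
\[
\sup\E[G_n]\geq\frac1{15}\log\Bigl(1+\frac{kN'}{n}\Bigr).
\]
\end{lem}

\section{Proof of the Main Theorem}

We first prove Theorem~\ref{thm:LR}. The idea is to truncate $p^{\otimes n}$ at a
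degree proportional to $nh^2(p,r)$. A distribution far from $r$ needs a high
degree, but its affinity with $r$ is exponentially small in that degree. Summing
over degrees produces the Hilbert series.

\begin{proof}[Proof of Theorem \ref{thm:LR}]
Fix $r$ and $n$. For $f\in\R^{\cX^n}$ put
\[
\nu(f)=\sum_{x\in\cX^n}\sqrt{|f(x)|\,r^{\otimes n}(x)} .
\]
The function $\nu$ is continuous, subadditive and monotone in $|f|$. It satisfies
$\nu(cf)=|c|^{1/2}\nu(f)$, and the Cauchy--Schwarz inequality gives
$\nu(f)\leq\|f\|_1^{1/2}$. By Proposition~\ref{prop:basis}, every bounded set $F$
satisfies
\begin{equation}\label{eq:nu}
\nu\Bigl(\sup_{f\in F}|f|\Bigr)\leq\dim\mathrm{span}\,F\cdot\sup_{f\in F}\nu(f).
\end{equation}
Suprema over the empty set are zero.

For $p\in\cP$ put $\kappa=\kappa(p)=nh^2(p,r)/4$. Let $J=J(p)\geq0$ be the integer
with
\[
\tau^{J+1}<e^{-\kappa}\leq\tau^J .
\]
Take $L_j(p)$ from Lemma~\ref{lem:taylor} and put $T_j(p)=\sum_{i\leq j}L_i(p)$.
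Setting $z=1$ gives
\begin{equation}\label{eq:split}
p^{\otimes n}=T_J(p)+\sum_{j>J}L_j(p).
\end{equation}

First we bound the size of each term. If $j>J$, then $e^\kappa<\tau^{-j}$. By
Lemma~\ref{lem:taylor} and the inequality $\tau^{52}>1/2$,
\begin{equation}\label{eq:tail}
\nu\bigl(e^{2\kappa}L_j(p)\bigr)\leq2^{-j/2}e^{25\kappa}
\leq2^{-j/2}\tau^{-25j}\leq\tau^j .
\end{equation}
Moreover, $\nu(p^{\otimes n})=\{1-h^2(p,r)/2\}^n\leq e^{-2\kappa}$. Hence
(\ref{eq:split}) and (\ref{eq:tail}) give
\begin{equation}\label{eq:head}
\nu\bigl(e^{2\kappa}T_J(p)\bigr)\leq e^{-\kappa}+\sum_{j>J}\tau^j
\leq\frac{\tau^J}{1-\tau}=80\,\tau^J .
\end{equation}

Second we count dimensions. Consider the bounded sets
\[
F_j=\{e^{2\kappa(p)}T_j(p)\mid p\in\cP,\ J(p)=j\},\qquad
F'_j=\{e^{2\kappa(p)}L_j(p)\mid p\in\cP,\ J(p)<j\}.
\]
The entries of $T_j(p)$ and $L_j(p)$ are polynomials in $p$ of degree at most $j$.
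Multiplying their monomials by powers of $\sum_xp(x)=1$ makes them homogeneous of
degree $j$. Thus $T_j(p)$ and $L_j(p)$ are images of $p^{\otimes j}$ under linear
maps that do not depend on $p$. Scalar factors do not enlarge a span, so each of
$F_j$ and $F'_j$ spans a space of dimension at most $\eta_\cP(j)$.

Finally, (\ref{eq:split}) implies
\[
\sup_{p\in\cP}e^{2\kappa(p)}p^{\otimes n}
\leq\sum_{j\geq0}\sup_{f\in F_j}|f|+\sum_{j\geq1}\sup_{f\in F'_j}|f| .
\]
Only finitely many terms are non-zero. Apply $\nu$ to both sides. The left side
becomes the sum in the theorem. By (\ref{eq:nu}), (\ref{eq:tail}) and
(\ref{eq:head}), the right side becomes at most
\[
80\sum_{j\geq0}\eta_\cP(j)\tau^j+\sum_{j\geq1}\eta_\cP(j)\tau^j<e^{\Lambda(\cP)} .
\qedhere
\]
\end{proof}

We now take $r$ to be a preliminary estimate. Theorem~\ref{thm:LR} then lets a
fresh block of data halve the excess error of $r$, at a cost inversely proportional
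to the length of the block.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\Gamma_k=\Lambda(\cP_k)+\log(1/\omega_k)$. A non-negative vector of total mass
less than one becomes a strictly positive distribution when the missing mass is
added uniformly. We call this distribution its completion.

For $n\leq11$, let $\hat p_n$ be the completion of
$\sum_ke^{-\Gamma_k}\sup_{p\in\cP_k}p$. This vector has mass less than one by
(\ref{eq:global}), because $\eta_{\cP_k}(1)<e^{\Lambda(\cP_k)}$.

For $n\geq12$, choose an integer $m$ such that
\[
\xi:=\frac{m+1}{n+1}\in\Bigl[\frac23,\frac34\Bigr].
\]
This is possible because the interval has length $1/12$. Put $b=n-m\geq1$, and
compute $r=\hat p_m$ from the first $m$ observations. By Theorem~\ref{thm:LR}, the
vector
\[
\sum_ke^{-\Gamma_k}\sup_{p\in\cP_k}\sqrt{p^{\otimes b}\,r^{\otimes b}}
\]
has mass less than one. Let $Q$ be its completion. Define $\hat p_n$ as the average
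$\bar Q$ of Proposition~\ref{prop:average}, computed from the last $b$ observations.

Fix $q$, $k$ and $p\in\cP_k$ with $\KL(q\|p)<\infty$, and put
$\epsilon_n=\E[\KL(q\|\hat p_n)]-\KL(q\|p)$. We show by induction that
$\epsilon_n\leq12\Gamma_k/(n+1)$.

If $n\leq11$, then $\hat p_n\geq e^{-\Gamma_k}p$, so $\epsilon_n\leq\Gamma_k$, which
suffices. If $n\geq12$, then
$Q\geq e^{-\Gamma_k}\sqrt{p^{\otimes b}r^{\otimes b}}$, and so
\[
\KL(q^{\otimes b}\|Q)\leq\Gamma_k+\frac b2\KL(q\|p)+\frac b2\KL(q\|r).
\]
Apply Proposition~\ref{prop:average} conditionally on the first $m$ observations,
and then take expectations. This gives
\[
\epsilon_n\leq\frac{\epsilon_m}{2}+\frac{\Gamma_k}{b}
\leq\frac{\Gamma_k}{n+1}\Bigl(\frac6\xi+\frac1{1-\xi}\Bigr)
\leq\frac{12\Gamma_k}{n+1}.
\]
The last inequality is equivalent to $(3\xi-2)(4\xi-3)\leq0$. This proves
(\ref{eq:general}). Inequality (\ref{eq:dimdeg}) follows from
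Lemma~\ref{lem:hilbert}(i) and $12\log81<53$.
\end{proof}

We outline the passage to LDA here. Appendix~\ref{app:main} gives the full proof.

\begin{proof}[Sketch of Proof of Theorem \ref{thm:main}]
The joint distribution of a word and a document is a matrix of rank at most $H$.
It is therefore a quadratic function of $H(M+N)$ variables, and
Lemma~\ref{lem:hilbert}(ii) with Theorem~\ref{thm:general} gives (ii). This yields
the upper bound in (i) when $H\geq2$ and $n\geq d$. The other cases follow from
(\ref{eq:global}) or from an estimator that ignores the document. The lower bound
comes from two submodels covered by Lemma~\ref{lem:lower}.
\end{proof}

\section{Discussion}

\subsection{Tightness of the Upper Bound}
For LDA, the Main Theorem is sharp up to absolute constants. In the general bound
(\ref{eq:dimdeg}), neither invariant can be omitted. The dimension is needed for
the full multinomial model, by Lemma~\ref{lem:lower} with $N'=1$.

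For the degree, consider the $\Delta$ distributions that put mass $1-1/(2n)$ on a
symbol $0$ and mass $1/(2n)$ on one of the symbols $1,\ldots,\Delta$. This model
has dimension zero and degree $\Delta$. With probability at least $1/2$, only the
symbol $0$ is observed. On that event the loss of any prediction, averaged over the
$\Delta$ truths, is at least $(\log\Delta)/(2n)$. The minimax error is therefore at
least $(\log\Delta)/(4n)$.

Our numerical constants are not optimized. At a fixed truth and for large $n$, the
RLCT remains the more precise description of Bayesian learning.

\subsection{Application to Maximum Likelihood}
The maximum likelihood estimator can have infinite expected Kullback--Leibler
error, since it may assign probability zero to an unseen word. Nevertheless,
Theorem~\ref{thm:LR} controls its Hellinger error. It also gives a finite-sample
substitute for Wilks' theorem that is valid at singularities.

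\begin{cor}
Let $Y=(Y_1,\ldots,Y_n)$ have distribution $q^{\otimes n}$. For every $u>0$,
\[
\Pr\Bigl(\sup_{p\in\cP}\log\frac{p^{\otimes n}(Y)}{q^{\otimes n}(Y)}
\geq2\Lambda(\cP)+2u\Bigr)\leq e^{-u}.
\]
If $q\in\cP$ and $\hat p$ is a maximum likelihood estimator in $\cP$, then
$\E[h^2(\hat p,q)]\leq4\Lambda(\cP)/n$.
\end{cor}
\begin{proof}
Take $r=q$ in Theorem~\ref{thm:LR}. The first claim follows from Markov's
inequality. Since $\hat p^{\otimes n}(Y)\geq q^{\otimes n}(Y)$, we also get
$\E[e^{nh^2(\hat p,q)/4}]\leq e^{\Lambda(\cP)}$. Jensen's inequality gives the second
claim.
\end{proof}

\subsection{Application to Other Singular Models}
By Lemma~\ref{lem:hilbert}(ii), a model whose probabilities are proportional to
polynomials of degree at most $k$ in $D$ variables admits an excess error of at most
\[
\frac{12(D+2)\log(81k)}{n+1},
\]
whatever the size of $\cX$. This covers discrete Bayesian networks with hidden
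nodes and hidden Markov models observed through independent sequences of a fixed
length. It also covers Boltzmann machines with hidden units and unbounded weights,
where the variables are the exponentials of the weights.

Another example is the original form of LDA \cite{BNJ}. There an observation is a
whole document of $\ell$ words, and its topic proportions are integrated out under
an unknown Dirichlet distribution. The Dirichlet moments of order $\ell$ are
polynomials of degree $\ell$ divided by a common factor. We may therefore take
$D=H(M+1)$ and $k=2\ell$. With $n$ training documents, the excess error on a new
document is $O(HM\log(2\ell)/n)$.

\subsection{Novelty of Proof}
Several ingredients are known. Normalizing a supremum of likelihoods is Shtarkov's
method \cite{Shtarkov}. Tempered and localized complexities appear in
\cite{Catoni,Zhang,GM}. Propositions \ref{prop:basis} and \ref{prop:average} are
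standard. Expanding a likelihood ratio by degree is familiar from the low-degree
method \cite{KWB}, and blocks of geometrically growing length remove a logarithm in
stochastic optimization \cite{HK}. For the full multinomial model, Agrawal
\cite{Agrawal} bounded the moments of the maximized likelihood ratio uniformly in
$n$, with better constants than ours.

The new step is Theorem~\ref{thm:LR}, which bounds such a moment for an arbitrary
model by its Hilbert series, together with its use as a contraction in
Theorem~\ref{thm:general}. The argument needs only the dimensions of linear spaces.
For this reason it is insensitive to singularities and to vanishing probabilities.

\section{Conclusion}
The dimension and the degree of a model on a finite set bound its generalization
error at every sample size and every true distribution. For LDA, the minimax error
has order $\log(1+d_n/n)$. Bayesian inference attains this order with a suitable
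prior, while fixed Dirichlet priors can miss it by an unbounded factor.

Our estimator sums over all possible data blocks and is not computationally
efficient. We leave open whether an efficient estimator attains the same order, and
whether one prior can attain it for all $n$ simultaneously.

\appendix
\section{Proof of Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\cX=\{1,\ldots,M\}\times\{1,\ldots,N\}$. For $H\geq1$, let $\cP_H$ be the set
of distributions on $\cX$ that have rank at most $H$ as matrices. Each is a product
of a real $M\times H$ matrix and a real $H\times N$ matrix. Hence
Lemma~\ref{lem:hilbert}(ii) applies with $k=2$ and $D=H(M+N)\geq4H$. With
$\omega_H=2^{-H}$ we obtain
\[
\Lambda(\cP_H)+\log(1/\omega_H)\leq D\log160+\log12960+H\log2\leq8D .
\]

Let $\hat p_n$ be the estimator of Theorem~\ref{thm:general}, and let $\hat C$ be
its conditional distribution of the word given the document. The true joint
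distribution is $q=C\,\mathrm{diag}(w)$, and the chain rule gives
$G_n\leq\KL(q\|\hat p_n)$. If $C'\in\St(M,N)$ has rank $H$, then
$p=C'\mathrm{diag}(w)$ belongs to $\cP_H$ and $\KL(q\|p)=\KL_w(C\|C')$. The claim
now follows from (\ref{eq:general}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Write $R=R_n(M,N,H)$ and $\rho=\log(1+d_n/n)$. The upper bound has three cases.

\emph{Case 1: $H=1$ or $N\geq n$.}
Let $n_i$ be the total count of word $i$. Use the vector
$\hat c(i)=(n_i+1)/(n+M)$ for every column. With $\bar c=Cw$,
\[
G_n=\sum_jw_j\KL(c_j\|\bar c)+\KL(\bar c\|\hat c).
\]
The first term is the mutual information of the word and the document. These are
independent given the topic, so this term is at most $\log H$. For $\bar c(i)>0$ the
binomial count satisfies $\E[1/(n_i+1)]\leq1/\{(n+1)\bar c(i)\}$. By Jensen's
inequality,
\[
\E[\KL(\bar c\|\hat c)]\leq\log\E\sum_i\frac{\bar c(i)^2}{\hat c(i)}
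\leq\log\frac{n+M}{n+1}.
\]
Therefore $R\leq\log\{H+H(M-1)/n\}=\rho$.

In the other two cases $H\geq2$ and $N<n$. Then $d_n=d$ and $D=H(M+N)\leq2d$.

\emph{Case 2: $n\geq d$.}
Here $\rho\geq(d/n)\log2$, so part (ii) gives $R\leq192d/n\leq280\rho$.

\emph{Case 3: $n<d$.}
Let $Q$ be the distribution proportional to $\sup_{p\in\cP_H}p^{\otimes n}$. It is
strictly positive. By (\ref{eq:global}) and Lemma~\ref{lem:hilbert}(ii), every
$q\in\cP_H$ satisfies
\[
\KL(q^{\otimes n}\|Q)\leq\log\binom{2n+D}{2n}
\leq2n\Bigl\{1+\log\Bigl(1+\frac D{2n}\Bigr)\Bigr\}.
\]
Proposition~\ref{prop:average} and the chain rule give $R\leq2+2\rho$. Since
$\rho\geq\log2$, this is at most $5\rho$.

For the lower bound we use two submodels. First, give each of $\min\{H,n\}$
documents its own topic. Lemma~\ref{lem:lower} with $k=M$ gives
\[
15R\geq\log\Bigl(1+\frac{M\min\{H,n\}}n\Bigr)
\geq\frac12\log\Bigl(1+\frac{HM}n\Bigr).
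\]
For $n<H$, the last step uses $HM/n\leq M^2$. Second, if $H\geq2$, let the topics
be the point masses on the first $H$ words, and use $\min\{N,n\}$ documents.
Lemma~\ref{lem:lower} with $k=H$ implies
\[
15R\geq\log\Bigl(1+\frac{(H-1)\min\{N,n\}}n\Bigr).
\]
This inequality is trivial for $H=1$. Since
$\log(1+s+t)\leq\log(1+s)+\log(1+t)$ for $s,t\geq0$, we conclude that
$\rho\leq30R+15R$.
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:hilbert}]
(i) We use Chardin's bound \cite{Chardin}: the Hilbert function of an irreducible
complex projective variety $V$ is at most $\deg V\cdot\binom{j+\dim V}{\dim V}$ in
every degree $j$. The Hilbert function of a union is at most the sum of those of its
components. Hence $\eta_\cP(j)\leq\Delta\binom{j+\delta}{\delta}$, and
\[
\sum_j\eta_\cP(j)\tau^j\leq\Delta(1-\tau)^{-\delta-1}=\Delta\,80^{\delta+1}.
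\]

(ii) Let $\Phi$ be the polynomial map. Then $\Phi(\theta)^{\otimes j}$ is a
vector-valued polynomial of degree at most $kj$. Its values lie in the span of its
$\binom{kj+D}{D}$ coefficient vectors, which proves the first bound. Since
$\tau^{1/k}\leq1-1/(80k)$,
\[
\sum_j\eta_\cP(j)\tau^j\leq\sum_{i\geq0}\binom{i+D}{D}\tau^{i/k}
=(1-\tau^{1/k})^{-D-1}\leq(80k)^{D+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Put $g=\sqrt p-\sqrt r$ and $h^2=h^2(p,r)$. Then $\sum_xg^2=h^2$ and
$\sum_xg\sqrt r=-h^2/2$. For complex $z$ we have the entrywise identity
\[
r+z(p-r)=(\sqrt r+zg)^2+z(1-z)g^2 .
\]
On the circle $|z|=2$ it follows that
\[
\|r+z(p-r)\|_1\leq1+\bigl(|z|^2-\mathrm{Re}\,z+|z|\,|1-z|\bigr)h^2\leq1+12h^2 .
\]
The $\ell^1$ norm is multiplicative under tensor products, so the $n$-th tensor
power has norm at most $e^{12nh^2}$ on this circle. Cauchy's formula for the
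coefficient of $z^j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
The worst-case error is at least the Bayes risk of any prior. Give the columns
independent symmetric Dirichlet priors with parameter $a$. Suppose that a document
has word counts $m_1,\ldots,m_k$ with total $m$. The posterior expected loss for its
column is minimized by the posterior mean. If $c$ is Dirichlet with parameters $t_i$
and $t=\sum_it_i$, then
\[
\E[c(i)\log c(i)]=\frac{t_i}{t}\{\psi(t_i+1)-\psi(t+1)\},
\]
where $\psi$ is the digamma function. The minimum therefore equals
\[
\frac{\sum_if(m_i+a)-f(m+ka)}{m+ka},\qquad f(t)=t\{\psi(t+1)-\log t\}.
\]
The standard bounds $\log(t+\frac12)\leq\psi(t+1)\leq\log t+\frac1{2t}$ give
$t\log(1+\frac1{2t})\leq f(t)\leq\frac12$, and the left side increases with $t$.
The mean of $m$ is $\mu=n/N'\geq1$. By Jensen's inequality, the Bayes risk is at
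least
\[
\frac{ka\log(1+\frac1{2a})-\frac12}{\mu+ka}
\]
whenever the numerator is non-negative.

Put $y=k/\mu$. If $y\leq3$, take $a=1$. The bound is at least
\[
0.15\,\frac{y}{1+y}\geq0.15\cdot0.54\log(1+y)\geq\frac1{15}\log(1+y).
\]
If $y>3$, take $a=1/y$. Since $\log4>15/11$, the bound is at least
\[
\frac12\log\Bigl(1+\frac y2\Bigr)-\frac14\geq\frac{\log(1+y)-1}{4}
\geq\frac1{15}\log(1+y).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}

For a fixed $n$ and a strictly positive estimator, $\E[G_n]$ is continuous in
$(A_0,B_0)\in\Theta$. Hence the supremum defining $W_n$ may be taken over all of
$\Theta$.

\begin{proof}[Proof of (i)]
This is the usual argument with a least favorable prior. Write $R=R_n(M,N,H)$, and
let $\pi_0$ be the uniform distribution on $\Theta$. For a probability measure $\pi$
on $\Theta$, put $\bar\pi=(\pi+\pi_0)/2$. Let $g_\pi(\theta)$ be the value of
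$\E[G_n]$ at the truth $\theta$ for the predictive distribution with prior
$\bar\pi$. Its entries are ratios of finitely many positive moments of $\bar\pi$.
Thus $g_\pi(\theta)$ is jointly continuous in $\theta$ and $\pi$, with the weak
topology on $\pi$.

The predictive distribution minimizes the $\bar\pi$-average of $\E[G_n]$. Therefore
$b(\pi):=\int g_\pi\,d\bar\pi\leq R$. By compactness, some $\pi$ maximizes $b$. Fix
$\theta$, and let $\pi_t$ be the mixture of $\pi$ and the point mass at $\theta$
with weights $1-t$ and $t$. Then
\[
b(\pi)\geq b(\pi_t)=\int g_{\pi_t}\,d\bar\pi
+\frac t2\Bigl\{g_{\pi_t}(\theta)-\int g_{\pi_t}\,d\pi\Bigr\}.
\]
The first integral is at least $b(\pi)$, so the expression in braces is
non-positive. Letting $t\to0$ gives
\[
g_\pi(\theta)\leq\int g_\pi\,d\pi\leq2b(\pi)\leq2R .
\]
Now approximate $\pi$ weakly by a measure $\pi'$ with a continuous density. Since
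$R>0$, joint continuity allows us to keep $\sup_\theta g_{\pi'}(\theta)\leq3R$. The
density of $(\pi'+\pi_0)/2$ is the required prior.
\end{proof}

\begin{proof}[Proof of (ii)]
We use a truth that contains only two words. Every active topic must then avoid the
other $M-2$ words, which has small prior probability. As a result the posterior
ignores a detectable difference between two documents.

Number the documents so that $w_j>0$ exactly for $j\leq N'$. Put
$\gamma=\beta(M-2)$ and $\sigma=\alpha(H-1)N'$. By assumption there is
$\varepsilon>0$ with
\begin{equation}\label{eq:eps}
6\varepsilon\leq\frac\gamma2-\sigma-\frac32 .
\end{equation}
Let $n$ be large and put $s=\sqrt{\varepsilon(\log n)/n}$. Below, $K_1,K_2,\ldots$
are positive constants that do not depend on $n$.

Let the first column of $C$ be $(\frac12+s,\frac12-s,0,\ldots,0)^T$, and let every
other column be $(\frac12,\frac12,0,\ldots,0)^T$. This matrix belongs to the model
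because $H\geq2$. Put
\[
\cL_0=\prod_{l=1}^nC_{x_lz_l},\qquad u_k=\sum_{i\geq3}a_{ik},\qquad
v_k=\sum_jw_jb_{kj},
\]
where $A=(a_{ik})$ and $B=(b_{kj})$. We bound the posterior probability of
\[
V=\{(A,B)\in\Theta\mid|(AB)_{11}-(AB)_{12}|>s/2\}.
\]

First consider the numerator. Let $k^*$ maximize $v_k$, so that $v_{k^*}\geq1/H$.
Since the columns of $B$ sum to one,
\[
(AB)_{11}-(AB)_{12}=\sum_{k\neq k^*}(a_{1k}-a_{1k^*})(b_{k1}-b_{k2}).
\]
Hence, on $V$, some $k'\neq k^*$ has $v_{k'}\geq K_1s$. For such a parameter,
\[
\E[\cL/\cL_0]=\Bigl(1-\sum_ku_kv_k\Bigr)^n
\leq\exp\bigl(-nu_{k^*}/H-K_1ns\,u_{k'}\bigr).
\]
Under the Dirichlet density, the $u_k$ are independent
$\mathrm{Beta}(\gamma,2\beta)$ variables. The mean of $e^{-tu_k}$ is thus at most
$K_2t^{-\gamma}$ for $t>0$. Summing over the possible pairs $(k^*,k')$ gives
\[
\E\int_V\frac{\cL}{\cL_0}\,\varphi\,dA\,dB
\leq K_3n^{-\gamma}(ns)^{-\gamma}\leq K_3n^{-3\gamma/2}.
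\]
Also, $\E[2^n\cL_0]=(1+4w_1s^2)^n\leq n^{4\varepsilon}$. By two applications of
Markov's inequality, with probability at least $1-2n^{-\varepsilon}$,
\begin{equation}\label{eq:num}
\int_V\cL\,\varphi\,dA\,dB\leq K_3\,2^{-n}n^{6\varepsilon-3\gamma/2}.
\end{equation}

Next consider the denominator. Restrict the integral to the parameters with
\[
u_1\leq\frac1n,\qquad\Bigl|\frac{a_{11}}{1-u_1}-\frac12\Bigr|\leq\frac1n,\qquad
1-b_{1j}\leq\frac1n\quad(j\leq N').
\]
Under the Dirichlet density these events are independent, so their intersection has
prior mass at least $K_4n^{-\gamma-1-\sigma}$. On this set,
$(AB)_{ij}\geq(\frac12-\frac1n)(1-\frac1n)^2$ for $i\leq2$ and $j\leq N'$. Only
these pairs $(i,j)$ occur in the sample. Therefore
\begin{equation}\label{eq:den}
\int_\Theta\cL\,\varphi\,dA\,dB\geq K_5\,2^{-n}n^{-\gamma-1-\sigma}.
\end{equation}

On the event (\ref{eq:num}), inequalities (\ref{eq:eps}) and (\ref{eq:den}) show
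that the posterior probability of $V$ is at most $K_6n^{-1/2}$. This is at most
$s/4$ for large $n$. The posterior mean $\hat C=\hat C_\varphi$ then satisfies
$|\hat C_{11}-\hat C_{12}|\leq3s/4$, whereas $C_{11}-C_{12}=s$. So
$|\hat C_{1j}-C_{1j}|\geq s/8$ for $j=1$ or $j=2$. By Pinsker's inequality,
\[
W_n(\varphi)\geq\E[G_n]\geq(1-2n^{-\varepsilon})\,
\frac{\min\{w_1,w_2\}}{32}\cdot\frac{\varepsilon\log n}{n}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Agrawal} R. Agrawal. Finite-sample concentration of the multinomial in
relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive
routing. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{Birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie
de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem{BNJ} D. M. Blei, A. Y. Ng and M. I. Jordan. Latent Dirichlet allocation.
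\emph{J. Mach. Learn. Res.} 3, 2003.
\bibitem{BS} D. Braess and T. Sauer. Bernstein polynomials and learning theory.
\emph{J. Approx. Theory} 128, 2004.
\bibitem{CP} E. J. Cand\`es and Y. Plan. Tight oracle bounds for low-rank matrix
recovery from a minimal number of random measurements. arXiv:1001.0339.
\bibitem{Catoni} O. Catoni. \emph{Statistical Learning Theory and Stochastic
Optimization}. Springer, 2004.
\bibitem{Chardin} M. Chardin. Une majoration de la fonction de Hilbert et ses
cons\'equences pour l'interpolation alg\'ebrique. \emph{Bull. Soc. Math. France}
117, 305--318, 1989.
\bibitem{FOO} M. Falahatgar, M. I. Ohannessian and A. Orlitsky. Near-optimal
smoothing of structured conditional probability matrices. \emph{Advances in Neural
Information Processing Systems} 29, 2016.
\bibitem{GM} P. D. Gr\"unwald and N. A. Mehta. A tight excess risk bound via a
unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. \emph{Algorithmic
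Learning Theory}, 2019.
\bibitem{Hayashi} N. Hayashi. The exact asymptotic form of Bayesian generalization
error in latent Dirichlet allocation. \emph{Neural Networks} 137, 2021.
arXiv:2008.01304.
\bibitem{HW} N. Hayashi and S. Watanabe. Asymptotic Bayesian generalization error in
latent Dirichlet allocation and stochastic matrix factorization. \emph{SN Computer
Science} 1, 2020. arXiv:1709.04212.
\bibitem{HK} E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal
algorithms for stochastic strongly-convex optimization. \emph{J. Mach. Learn. Res.}
15, 2014.
\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational
hardness of hypothesis testing: predictions using the low-degree likelihood ratio.
arXiv:1907.11636.
\bibitem{LWZ} X. Li, M. Wang and A. Zhang. Estimation of Markov chain via
rank-constrained likelihood. arXiv:1804.00795.
\bibitem{MG} J. Mourtada and S. Ga\"iffas. An improper estimator with optimal excess
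risk in misspecified density estimation and logistic regression. \emph{J. Mach.
Learn. Res.} 23, 2022.
\bibitem{Shtarkov} Yu. M. Shtarkov. Universal sequential coding of single messages.
\emph{Problems Inform. Transmission} 23, 1987.
\bibitem{Watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning
Theory}. Cambridge University Press, 2009.
\bibitem{WA} S. Watanabe and S. Amari. Learning coefficients of layered models when
the true distribution mismatches the singularities. \emph{Neural Computation} 15,
2003.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax
rates of convergence. \emph{Ann. Statist.} 27, 1999.
\bibitem{Zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of
minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}

\end{document}
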